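\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{physics}
\usepackage[hidelinks]{hyperref}

\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\adj}{\dagger}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An elementary proof of the optimal fidelity over zero-capacity erasure channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An erasure channel with transmission probability $0<\gamma\le\frac12$ has no quantum capacity, but coding still improves the fidelity with which it carries a single qudit. Castro-Landolt, Ahmed and Smith showed that in this range the entanglement fidelity in dimension $d$ never exceeds $\gamma+\frac{1-\gamma}{d}$, and that its optimum tends to this value as the number of channel uses grows. Their proof rests on fractional extendibility and on an approximate Lov\'asz theta function of Kneser graphs. We give a short, self-contained proof that needs neither. The upper bound comes from running the decoder on two disjoint random sets of physical systems, and reduces to two sum-of-squares identities. For the lower bound we use a variant of their code, whose analysis requires only the traces of $d$ diagonal matrices.
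\end{abstract}

\maketitle

\section{Introduction}

A quantum code cannot allow two disjoint sets of physical systems to both recover the encoded state, since that would clone it~\cite{Wootters1982}. If each system reaches the receiver with probability at most one half, the lost systems are enough to serve a second receiver equally well. This is the usual reason why such an erasure channel has zero quantum capacity~\cite{Bennett1997}. The argument appears to ignore how far below one half the transmission probability lies. Can two receivers nevertheless determine the exact limit on the fidelity?

We show that they can. The $d$-dimensional erasure channel with transmission probability $\gamma$ is
\begin{align}
\Ecal_\gamma(\rho)=\gamma\rho+(1-\gamma)\tr(\rho)\ket{e}\bra{e},
\end{align}
where the flag $\ket{e}$ is orthogonal to all inputs. Let $R\cong A\cong B\cong\C^d$, and let $\Phi=\frac1d\sum_{a,b}\ket{aa}\bra{bb}$ be the maximally entangled state. A channel $\Ncal:A\to B$ with Kraus operators $K_j$ has entanglement fidelity~\cite{Schumacher1996}
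\begin{align}\label{eq:fe}
F_e(\Ncal)&:=\tr\big[\Phi_{RB}\,(\id_R\otimes\Ncal)(\Phi_{RA})\big]\nonumber\\
&=\frac{1}{d^2}\sum_j|\tr K_j|^2 .
\end{align}
The best fidelity available from $n$ channel uses is
\begin{align}
F_n^\star(\gamma,d):=\sup_{\Vcal,\Dcal}F_e(\Dcal\circ\Ecal_\gamma^{\otimes n}\circ\Vcal),
\end{align}
where the encoder $\Vcal$ and the decoder $\Dcal$ are arbitrary channels. We give a new proof of the following theorem.

\begin{theorem}[Castro-Landolt, Ahmed and Smith~\cite{Castro2026}]\label{thm:main}
Let $d\ge2$ and $0<\gamma\le\frac12$. Then, for every $n\ge1$,
\begin{align}\label{eq:upper}
F_n^\star(\gamma,d)\le\gamma+\frac{1-\gamma}{d},
\end{align}
and
\begin{align}\label{eq:limit}
\lim_{n\to\infty}F_n^\star(\gamma,d)=\gamma+\frac{1-\gamma}{d}.
\end{align}
\end{theorem}

The proof of Eq.~\eqref{eq:upper} in Ref.~\cite{Castro2026} first takes $\gamma=\frac{q}{p+q}$ to be rational. Using the theory of fractional extendibility~\cite{Ahmed2026}, it shares the output among $p+q$ parties so that any $q$ of them can decode. Dilating their decoders gives a family of vectors indexed by a Kneser graph, and the bound follows from the approximate Lov\'asz theta function of that graph, which is computed in Ref.~\cite{Ahmed2026}. A limiting argument then covers irrational $\gamma$. Gamal \emph{et al.}~\cite{Gamal2026} take the same route for qubit amplitude damping. On the related problem of erasure simulation, Alhejji \emph{et al.}~\cite{Alhejji2026} attach operators directly to sets of physical systems, as we will, and then apply the Lov\'asz number of a Kneser graph to the sets of each size.

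Our proof writes the fidelity as the expectation value of a positive operator $M$ and shows that $M^2\preceq\big(\gamma+\frac{1-\gamma}{d}\big)M$. It uses two lemmas, each proved by exhibiting a square. Lemma~\ref{lem:cloning} is a form of the standard fact, also used in Refs.~\cite{Castro2026,Ahmed2026,Gamal2026}, that two maximally entangled projectors with a common reference have overlap $\frac1d$. Lemma~\ref{lem:average} takes the place of the extensions, the graph theory and the limiting argument. Its scalar case is known: it underlies Friedgut's spectral proof of the biased Erd\H{o}s--Ko--Rado theorem~\cite{Friedgut2008}, and it also follows from the tensorization of maximal correlation~\cite{Witsenhausen1975}. We prove it by a direct induction on $n$ and use neither result.

For Eq.~\eqref{eq:limit} we keep the Dicke states, weights and decoding operators of Ref.~\cite{Castro2026}. The simplification there is in the analysis, which avoids computing the logical channel.

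\section{Preliminaries}

\subsection{Decoding from a subset}

Let $S\subseteq[n]:=\{1,\dots,n\}$ be the set of physical qudits that survive, and let $S^c$ be its complement. Each index lies in $S$ independently with probability $\gamma$. A decoder $\Dcal$ defines a channel $\Dcal_S(\sigma):=\Dcal\big(\sigma\otimes\ket{e}\bra{e}^{\otimes S^c}\big)$ from the qudits in $S$ to $B$, and
\begin{align}\label{eq:mixture}
\Dcal\circ\Ecal_\gamma^{\otimes n}=\E\big[\Dcal_S\circ\tr_{S^c}\big].
\end{align}
Conversely, every family of channels $\{\Dcal_S\}$ arises in this way, because the receiver can learn $S$ from the flags.

On $R$ and the $n$ physical qudits, define
\begin{align}
M_S:=(\id_R\otimes\Dcal_S^\adj)(\Phi_{RB}),\qquad M:=\E[M_S],
\end{align}
where $M_S$ acts as the identity on $S^c$. The adjoint map $\Dcal_S^\adj$ is completely positive and unital, so $0\preceq M_S\preceq I$ and hence $M_S^2\preceq M_S$. By Eq.~\eqref{eq:mixture},
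\begin{align}\label{eq:expectation}
F_e(\Dcal\circ\Ecal_\gamma^{\otimes n}\circ\Vcal)=\tr\big[M\,(\id_R\otimes\Vcal)(\Phi_{RA})\big].
\end{align}

\subsection{Single-excitation states}

For nonempty $S\subseteq[n]$ and labels $a\ne k$ in $\{0,\dots,d-1\}$, define the Dicke states
\begin{align}
\ket{k,k}_S&:=\ket{k}^{\otimes S},\nonumber\\
\ket{a,k}_S&:=\frac{1}{\sqrt{|S|}}\sum_{i\in S}\ket{a}_i\ket{k}^{\otimes S\setminus\{i\}}.
\end{align}
If $|S|\ge3$, these $d^2$ states are orthonormal. Indeed, every basis string that occurs in one of them has $k$ as its majority label, and then $a$ is determined too. Projecting the qudits in $S^c$ onto the background $k$ keeps only the terms with $i\in S$, so
\begin{align}\label{eq:restrict}
\bra{k}^{\otimes S^c}\,\ket{k,k}_{[n]}&=\ket{k,k}_S,\nonumber\\
\bra{k}^{\otimes S^c}\,\ket{a,k}_{[n]}&=\sqrt{|S|/n}\;\ket{a,k}_S\qquad(a\ne k).
\end{align}

\section{Main results}

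\subsection{Upper bound on the fidelity}

\begin{lemma}\label{lem:cloning}
If $S,T\subseteq[n]$ are disjoint, then
\begin{align}
M_SM_T+M_TM_S\preceq\frac1d\,(M_S+M_T).
\end{align}
\end{lemma}

\begin{proof}
Let $C$ be a second copy of $B$, and let $W$ be the swap of $B$ and $C$. Put $P:=\Phi_{RB}\otimes I_C$ and $Q:=WPW=\Phi_{RC}\otimes I_B$. Since $\tr_R\Phi_{RB}=I_B/d$ and $\tr_BW=I_C$, we have $PWP=P/d$. Thus $PQ=PW/d$ and $QP=WP/d$, which gives
\begin{align}\label{eq:square1}
P+Q-d(PQ+QP)=(I-W)P(I-W)\succeq0.
\end{align}
Apply the positive map $\Lambda:=\id_R\otimes\Dcal_S^\adj\otimes\Dcal_T^\adj$ to this inequality. By unitality, $\Lambda(P)=M_S$ and $\Lambda(Q)=M_T$. Since $S$ and $T$ are disjoint, expanding $\Phi$ shows that $\Lambda(PQ)$ and $M_SM_T$ are both equal to
\begin{align*}
\frac1{d^2}\sum_{a,b,c}\ket{a}\bra{c}\otimes\Dcal_S^\adj(\ket{a}\bra{b})\otimes\Dcal_T^\adj(\ket{b}\bra{c}).
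\end{align*}
Taking adjoints gives $\Lambda(QP)=M_TM_S$, and the claim follows.
\end{proof}

We now introduce the second receiver. Independently for each $i\in[n]$, place $i$ in $S$ with probability $\gamma$, in $T$ with probability $\gamma$, and in neither with probability $1-2\gamma$. This is the only point at which $\gamma\le\frac12$ is needed. The sets $S$ and $T$ are disjoint, and each is distributed as the set of survivors. Moreover, $(S,T)$ and $(T,S)$ have the same distribution. In particular, $\E[X_SX_T]=\frac12\E[X_SX_T+X_TX_S]$ for any family of matrices $X_S$.

\begin{lemma}\label{lem:average}
Let $0<\gamma\le\frac12$ and let $(S,T)$ be distributed as above. Every family $\{X_S\}_{S\subseteq[n]}$ of Hermitian matrices of a common size satisfies
\begin{align}
\big(\E[X_S]\big)^2\preceq\gamma\,\E[X_S^2]+(1-\gamma)\,\E[X_SX_T].
\end{align}
\end{lemma}

\begin{proof}
Call the right-hand side $L(X)$. We use induction on $n$, with equality for $n=0$. For $n\ge1$, let $s$ and $t$ be the indicators of $n\in S$ and $n\in T$. Then $X_S=Y_S+(s-\gamma)Z_S$, where
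\begin{align*}
Y_S&:=\gamma X_{S\cup\{n\}}+(1-\gamma)X_{S\setminus\{n\}},\\
Z_S&:=X_{S\cup\{n\}}-X_{S\setminus\{n\}}
\end{align*}
are Hermitian and depend only on $S\cap[n-1]$. Likewise $X_T=Y_T+(t-\gamma)Z_T$. The pair $(s-\gamma,t-\gamma)$ has mean zero and is independent of $(Y_S,Z_S,Y_T,Z_T)$, so all terms of $L(X)$ that mix $Y$ with $Z$ vanish. Also $\E[(s-\gamma)^2]=\gamma(1-\gamma)$, and $\E[(s-\gamma)(t-\gamma)]=-\gamma^2$ because $st=0$. Hence
\begin{align}\label{eq:square2}
L(X)-L(Y)&=\gamma^2(1-\gamma)\,\E\big[Z_S^2-Z_SZ_T\big]\nonumber\\
&=\tfrac12\gamma^2(1-\gamma)\,\E\big[(Z_S-Z_T)^2\big]\succeq0,
\end{align}
where the second line uses the symmetry between $S$ and $T$. By induction, $L(Y)\succeq(\E[Y_S])^2=(\E[X_S])^2$.
\end{proof}

\begin{theorem}\label{thm:bound}
For $0<\gamma\le\frac12$, every $n\ge1$ and every decoder,
\begin{align}
M\preceq\Big(\gamma+\frac{1-\gamma}{d}\Big)I.
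\end{align}
Consequently, Eq.~\eqref{eq:upper} holds.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:average} to $\{M_S\}$, and then use $M_S^2\preceq M_S$ and Lemma~\ref{lem:cloning}:
\begin{align}
M^2&\preceq\gamma\,\E[M_S^2]+\frac{1-\gamma}{2}\,\E[M_SM_T+M_TM_S]\nonumber\\
&\preceq\gamma M+\frac{1-\gamma}{d}M.
\end{align}
Every eigenvalue $\lambda$ of $M$ therefore obeys $\lambda^2\le\big(\gamma+\frac{1-\gamma}{d}\big)\lambda$, and so $\lambda\le\gamma+\frac{1-\gamma}{d}$. By Eq.~\eqref{eq:expectation}, the fidelity is the expectation value of $M$ in a state, so it obeys the same bound.
\end{proof}

\subsection{Code approaching the upper bound}

Let $n\ge3$ and $N:=1+(d-1)\gamma$, so that the target fidelity is $N/d$. The encoder $\Vcal$ has one Kraus operator for each background label $k$,
\begin{align}
V_k:=\frac{1}{\sqrt N}\Big(\ket{k,k}_{[n]}\bra{k}+\sqrt\gamma\sum_{a\ne k}\ket{a,k}_{[n]}\bra{a}\Big).
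\end{align}
It is trace preserving, since the operators $V_k^\adj V_k=\frac1N\big(\gamma I+(1-\gamma)\ket{k}\bra{k}\big)$ sum to $I$. The optimized encoding isometry of Ref.~\cite{Castro2026} is the coherent sum $\sum_kV_k$. For $d=2$, the same weights appear in the encoding instrument of Ref.~\cite{Gamal2026}.

For $|S|\ge3$, define
\begin{align}
D_{S,k}:=\sum_{a=0}^{d-1}\ket{a}\bra{a,k}_S.
\end{align}
By orthonormality, $\sum_kD_{S,k}^\adj D_{S,k}$ is a projector, so these $d$ operators can be completed to the Kraus operators of a channel $\Dcal_S$. For $|S|\le2$, let $\Dcal_S$ be any channel.

\begin{theorem}[Asymptotic achievability]\label{thm:achievability}
For $d\ge2$ and $0<\gamma\le\frac12$, these codes satisfy
\begin{align}
\liminf_{n\to\infty}F_e(\Dcal\circ\Ecal_\gamma^{\otimes n}\circ\Vcal)\ge\gamma+\frac{1-\gamma}{d}.
\end{align}
\end{theorem}

\begin{proof}
Fix $S$ with $|S|\ge3$ and put $x:=|S|/n$. The computational basis bras on $S^c$ are Kraus operators for $\tr_{S^c}$. The Kraus operators of $\Dcal_S\circ\tr_{S^c}\circ\Vcal$ therefore include, for each $k$,
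\begin{align*}
D_{S,k}\bra{k}^{\otimes S^c}V_k=\frac1{\sqrt N}\Big(\ket{k}\bra{k}+\sqrt{\gamma x}\sum_{a\ne k}\ket{a}\bra{a}\Big),
\end{align*}
where we used Eq.~\eqref{eq:restrict}. Keeping only these $d$ terms in Eq.~\eqref{eq:fe} gives
\begin{align}
F_e(\Dcal_S\circ\tr_{S^c}\circ\Vcal)\ge f(x):=\frac{\big(1+(d-1)\sqrt{\gamma x}\big)^2}{dN}.
\end{align}
By Eq.~\eqref{eq:mixture}, the overall fidelity is at least $\E\big[f(|S|/n)\,\mathbf{1}_{|S|\ge3}\big]$. The weak law of large numbers gives $|S|/n\to\gamma>0$ in probability. Since $f$ is continuous on $[0,1]$, this expectation tends to $f(\gamma)=N/d=\gamma+\frac{1-\gamma}{d}$.
\end{proof}

Equation~\eqref{eq:limit} follows from Theorems~\ref{thm:bound} and~\ref{thm:achievability}, and the proof of Theorem~\ref{thm:main} is complete.

\section{Discussion}

The upper bound comes down to the two identities~\eqref{eq:square1} and~\eqref{eq:square2}, and they account for the form of the answer. Lemma~\ref{lem:average} pairs the receiver with itself with weight $\gamma$, and with a disjoint receiver with weight $1-\gamma$. The first pairing contributes a factor of at most $1$, while no-cloning limits the second to $\frac1d$. Lemma~\ref{lem:average} relies on the independence of the erasures, and we have not reproved the bound of Ref.~\cite{Castro2026} for general fractionally extendible states.

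Theorem~\ref{thm:bound} involves neither the encoder nor the dimension of the physical systems. For $0<\gamma\le\frac12$, the upper bound therefore holds for physical systems of any finite dimension. It also holds with free forward classical communication, since it can be applied separately for each message. The corresponding statement for qubit amplitude damping is due to Gamal \emph{et al.}~\cite{Gamal2026}.

Finally, the argument gives an elementary route to Hastings' conjecture~\cite{Hastings2014}, first proved in Refs.~\cite{Ahmed2026,Alhejji2026}. The conjecture says that for $0<\gamma<\gamma'\le\frac12$, many uses of $\Ecal_\gamma$ cannot simulate one use of $\Ecal_{\gamma'}$ with vanishing error. By Theorem~\ref{thm:achievability}, some code with a fixed number of uses of $\Ecal_{\gamma'}$ has fidelity strictly above $\gamma+\frac{1-\gamma}{d}$. Replacing each use by a sufficiently accurate simulation would contradict Theorem~\ref{thm:bound}.

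\end{document}
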